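# C-HIVE: Minimax Estimation and Valid Inference for Multivariate Response Generalized Linear Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression estimates are biased when unobserved variables drive both the covariates and the responses. For multivariate response generalized linear models whose covariates follow a factor model, Lee and Ning (2025) proposed the G-HIVE estimator. With $n$ observations, $p$ covariates and $M$ responses, its error bound contains the bias terms $1/p$ and $\sqrt{p/M}$, and its confidence intervals cover only a surrogate parameter. We show that neither limitation is intrinsic to the model. We construct an estimator, C-HIVE, with per-response error $\sqrt{p/n}+(2+p/M)^{-cM}$ for every diverging $p=o(n)$. The second term is negligible if $M$ exceeds a multiple of $\log n$, and a bounded $M$ suffices if $p$ grows polynomially in $n$. The first term matches a minimax lower bound, valid for $p\log(nM)\le n$, that holds even when the hidden variables are observed. We also obtain root-$n$ confidence intervals for the true coefficients. The key step is a corrected working response whose conditional mean equals the natural parameter to high order and whose variance does not grow with that order.

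## 1 Introduction

Studies that record many outcomes per subject rarely record every common cause of those outcomes. Batch effects in genomics are a familiar example (Leek and Storey, 2007). When such hidden variables are also associated with the covariates, omitting them distorts the regression coefficients. The distortion is harder to remove for binary and count outcomes because it passes through a nonlinear link.

We observe $n$ i.i.d. copies of $(Y,X)\in\mathbb R^M\times\mathbb R^p$. Given $X$ and a hidden vector $Z\in\mathbb R^K$, the responses are independent and follow the generalized linear model (GLM)
$$f(Y_m\mid X,Z)=\exp\{Y_m\eta_m-b(\eta_m)+c(Y_m)\},\qquad \eta_m=\Theta_mX+B_mZ. \tag{1}$$
Here $\Theta_m$ and $B_m$ are the rows of $\Theta\in\mathbb R^{M\times p}$ and $B\in\mathbb R^{M\times K}$. The covariates satisfy
$$X=AZ+W. \tag{2}$$
The target $\Theta$ is orthogonal to the column space of $B$ and need not be sparse.

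For this model, Lee and Ning (2025, Theorem 4) bound the error $\|\hat\Theta-\Theta\|_F/\sqrt M$ of G-HIVE when $p\ll\sqrt n$. Their bound is at least of order
$$\frac1p+\sqrt{\frac pM}+\sqrt{\frac{p\log(p\vee M)}n}, \tag{3}$$
which is never below $n^{-1/3}$. Because of the bias, their intervals are for a surrogate of $\Theta$. Under polynomial scaling, their sufficient conditions for coverage include $p\ll n^{1/3}$ and $M\gg n^{3/4}$.

We propose C-HIVE, for Corrected HIdden Variable adjusted Estimation. It converts each $Y_m$ into a nearly unbiased estimate of $\eta_m$, using the other responses of the same subject to cancel the curvature of the link. It then applies least squares and a two-sided projection.

Our main theorem shows that, for every diverging $p=o(n)$ and every $M$ above a constant with $(\log M)^3\le n$,
$$\frac1{\sqrt M}\|\hat\Theta-\Theta\|_F=O_p\left(\sqrt{\frac pn}+\Big(2+\frac pM\Big)^{-cM}\right). \tag{4}$$
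This is always of smaller order than (3). It reduces to $\sqrt{p/n}$ when
$$M\log(2+p/M)\ge C\log n, \tag{5}$$
and we prove a matching lower bound. Condition (5) holds for all $p$ if $M\ge C'\log n$. If $p\ge n^r$ for some $r>0$, it holds once $M\ge C'/r$. Under (5) and $p^2\log M=o(n)$, we also construct asymptotically valid intervals of length $O_p(n^{-1/2})$ for the entries of $\Theta$ itself.

### 1.1 Related Literature

The closest work is Lee and Ning (2025), which extends the linear theory of Bing et al. (2022). We take from it the model, the bound on the part of $Z$ not explained by $X$, and the idea that inverse variance weighting aligns the leading bias with the column space of $B$. Our contribution is to remove the higher-order bias and to weaken the accuracy required in estimating that column space.

A second line of work estimates the hidden variables jointly with the coefficients (Du et al., 2025; Ouyang et al., 2026a,b,c). For example, the single-source rate in Ouyang et al. (2026c) is $\sqrt{p\log(Mp)/n}+\sqrt{\log n/M}$, and Ouyang et al. (2026b) allow $p>n$ under sparsity. These analyses let $M\to\infty$, and they assume that $Z$ keeps nonvanishing variance after regression on $X$. In our setting that variance is of order $1/p$. McKennan and Nicolae (2019) study weak residual factors in the linear model.

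Spectral deconfounding uses the fact that the confounding bias lies along the leading eigenvectors of the design (Ćevid et al., 2020). Ouyang et al. (2023) and Wang and Shah (2025) treat nonlinear models with one response and sparse coefficients. Our projection combines this fact with the response-side projection of Bing et al. (2022).

Finally, our correction is related to higher-order orthogonal estimating equations (Waterman and Lindsay, 1996; Bonhomme et al., 2024, 2026). Products of independent statistics play a similar role in Robins et al. (2008), and expansions in a small measurement error are used by Evdokimov and Zeleneev (2023). Here the order may grow with $M$, and we bound the bias and variance uniformly in it. We also use instrumental variable estimation of loadings (Hägglund, 1982) and diagonal deletion (see Zhang et al., 2022).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ and $\|\cdot\|_{\psi_2}$ for moment and sub-Gaussian norms. For a matrix $H$, $H^+$ is its Moore–Penrose inverse, $P_H$ projects onto its column space, $P_H^\perp=I-P_H$, and $H_S$ consists of the rows indexed by $S$. The standard basis vectors are $\mathbf e_j$.

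Put $\mu=b'$, $\Sigma_X=\mathbb E XX^T$ and $\tilde X=\Sigma_X^{-1/2}X$. For a row vector $a$, let $\|a\|_X^2=a\Sigma_Xa^T$, and likewise for columns. The average over the current fold of $N$ observations is $\mathbb E_N$. Constants $c,C$ may change between lines.

## 2 Informal Analysis of the Bias

### 2.1 Model Setup and Background

In (2), $Z$ and $W$ are independent and centered, with covariance matrices $\Sigma_Z$ and $I_p$. Their distributions are unknown. Define
$$\Sigma_U=(\Sigma_Z^{-1}+A^TA)^{-1},\quad \Gamma=\Sigma_UA^T,\quad U=Z-\Gamma X,\quad F=\Theta+B\Gamma.$$
Then $U=\Sigma_U(\Sigma_Z^{-1}Z-A^TW)$, and therefore
$$\eta=FX+BU,\qquad \mathbb E UX^T=0,\qquad \mathbb E UU^T=\Sigma_U. \tag{6}$$
If $\eta$ were observed, least squares would recover $F$. The residual covariance $\Sigma=B\Sigma_UB^T$ would then give $P_B$, and $P_B\Theta=0$ would give $\Theta=P_B^\perp F$.

The natural substitute for $\eta_m$ is the working response
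$$\bar\eta_m+\frac{Y_m-\mu(\bar\eta_m)}{\mu'(\bar\eta_m)} \tag{7}$$
at a preliminary value $\bar\eta_m$. Its conditional mean is $\eta_m+O\{(\eta_m-\bar\eta_m)^2\}$. Since $U$ has size $p^{-1/2}$, even the choice $\bar\eta_m=F_mX$ leaves an error of order $1/p$. This is the first term of (3).

### 2.2 Our proposed approach

Take $K=1$ for illustration. The error of (7) is an analytic function $\varphi(U)$. Disjoint blocks of other responses yield conditionally independent statistics $T_1,\dots,T_L$ with means $g_l(U)=U+O(U^2)$. The product $T_1\cdots T_k$ has mean $U^k+O(U^{k+1})$. A linear combination of these products therefore matches $\varphi$ through order $L$.

The coefficients of this combination grow at most geometrically. Blocks of a large constant size make the moments of the products decay at a faster geometric rate. Hence $L$ can be proportional to $M$ while the variance stays bounded.

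We also need to estimate $P_B$, which is difficult because $U$ is small. Since $P_BF=B\Gamma$ and $\Gamma=\Gamma P_A$,
$$\Theta=F-P_BFP_A. \tag{8}$$
The rows of $FP_A$ have norm $O(p^{-1/2})$. Thus (8) damps any error in $P_B$ by the factor $p^{-1/2}$.

## 3 Parameter Estimation and Inference: C-HIVE

### 3.1 Parameter Estimation

The method uses constants $C_B,C_R,c_0,c_1,c_2$ and an integer $s$. They depend only on $b$ and the constants in Assumptions 2–4, and they are chosen in Appendix B. Set
$$\sigma_0=2^{-K/2}(\sqrt KC_B)^{1-K},\quad J=\Big\lfloor \frac M{18KC_B^2}\Big\rfloor,\quad t^*=\lceil\log n\rceil,\quad L=\lfloor c_2M\rfloor\wedge t^*.$$
Take disjoint folds $D_a,D_b$ of size $\lfloor n/12\rfloor$ and $D_1,\dots,D_{t^*}$ of sizes $N_t=\lfloor n/\{2(t^*+1-t)^2\}\rfloor$. Singular sample matrices are inverted in the Moore–Penrose sense.

**Pilot.** On $D_a$, compute $\hat\Sigma_X=\mathbb E_NXX^T$ and the projection $\hat P_A$ onto its leading $K$ eigenvectors. Let $\check F_m$ maximize $\mathbb E_N\{Y_mfX-b(fX)\}$ subject to $|fX^{(i)}|\le C_R$ for $i\in D_a$.

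On $D_b$, form (7) with $\bar\eta_m$ equal to $\check F_mX$ truncated to $[-C_R,C_R]$, and regress it on $X$. Let $\hat F^0$ be the coefficient matrix. Let $\hat\Sigma^0$ be the second moment matrix of the residuals with its diagonal set to zero. Let $\hat B^0$ be $\sqrt M$ times the matrix of its leading $K$ eigenvectors. The trust region $\mathcal T$ consists of the pairs $(\bar F,\bar B)$ with
$$\|(\bar F_m-\hat F^0_m)\hat\Sigma_X^{1/2}\|\le c_1p^{-1/2},\qquad \|\bar B_m-\hat B_m^0\|\le c_1\qquad\text{for all }m.$$

**Groups.** Select $3(2J+1)$ disjoint sets of $K$ response indices, called *bases*. Each is built greedily, by adding the unused row of $\hat B^0$ farthest from the span of the rows already in that basis. Put $2J+1$ bases in each of three groups $G_1,G_2,G_3$, and put all remaining indices in $G_1$.

For $g=1,2,3$, let $S$ be the first basis of $G_g$. Define $Q_g\in\mathbb R^{K\times M}$ to equal $(\hat B^0_S)^{-1}$ in the columns indexed by $S$ and zero elsewhere. Put $g(m)=3$ for $m\in G_2$ and $g(m)=2$ otherwise.

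**Corrected response.** Fix $(\bar F,\bar B)$, an observation $(Y,X)$, and an index $m$. In the group of $m$, discard the basis containing $m$, if there is one. Let $S_0$ be the union of the first $J$ remaining bases. Let $S_1,\dots,S_L$ be the unions of the following runs of $s$ bases. The objects below depend on $m$, which we mostly suppress.

First compute a center for the expansion:
$$\hat U=\arg\max_{\|z\|\le C_R}\ \sum_{j\in S_0}\{Y_j\bar B_jz-b(\bar F_jX+\bar B_jz)\}-\frac p2\|z\|^2. \tag{9}$$
With $\bar\eta_j=\bar F_jX+\bar B_j\hat U$, define
$$r_j=\frac{Y_j-\mu(\bar\eta_j)}{\mu'(\bar\eta_j)},\qquad \rho_j(x)=\frac{\mu(\bar\eta_j+x)-\mu(\bar\eta_j)}{\mu'(\bar\eta_j)},\qquad a_m=\tfrac12\rho_m''(0).$$
For $1\le l\le L$, define
$$T_l=\bar B_{S_l}^+r_{S_l},\qquad \Lambda_l(z)=\bar B_{S_l}^+\operatorname{diag}\Big\{\frac{\rho_j(\bar B_jz)}{\bar B_jz}\Big\}_{j\in S_l}\bar B_{S_l},\qquad g_l(z)=\Lambda_l(z)z.$$
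The ratios equal one at zero, so $\Lambda_l(0)=I_K$.

For $f$ analytic near zero, let $\mathcal D_{l,i}f$ be the $i$th entry of $\{\int_0^1\nabla f(tz)^Tdt\}\Lambda_l(z)^{-1}$. Then
$$f(z)=f(0)+\sum_{i=1}^K(\mathcal D_{l,i}f)(z)\,g_{l,i}(z). \tag{10}$$
Put
$$\Psi(x,x',x'')=\rho_m(x)-x-a_m\{\rho_m(x)(x'+x'')-x'x''\},$$
$$\varphi(z)=\Psi\big(\bar B_mz,\bar B_mg_1(z),\bar B_mg_2(z)\big),$$
and define the multilinear forms
$$\mathcal C_k[z_1,\dots,z_k]=\sum_{i_1,\dots,i_k}(\mathcal D_{k,i_k}\cdots\mathcal D_{1,i_1}\varphi)(0)\,z_{1,i_1}\cdots z_{k,i_k}.$$
The corrected response is
$$\tilde Y_m=\bar\eta_m+r_m-a_m\big\{r_m\bar B_m(T_1+T_2)-(\bar B_mT_1)(\bar B_mT_2)\big\}-\sum_{k=3}^L\mathcal C_k[T_1,\dots,T_k]. \tag{11}$$
It is a function of $X$ and the responses in the group of $m$. The quadratic correction has the form $x(x'+x'')-x'x''=x^2-(x-x')(x-x'')$. This makes it insensitive to errors in $(\bar F,\bar B)$, which is needed for inference.

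**Update.** On a fresh fold, regress $\tilde Y$ on $X$. Write $F'$ for the coefficient matrix, $\hat R=\tilde Y-F'X$, and $\hat\Sigma=\mathbb E_N\hat R\hat R^T$. Set
$$\hat\Omega_g=Q_1\hat\Sigma Q_g^T,\qquad B_m'=\mathbf e_m^T\hat\Sigma Q_{g(m)}^T\hat\Omega_{g(m)}^{-1}. \tag{12}$$
Only entries of $\hat\Sigma$ between different groups enter (12).

**Remark 1.** The optimization problems are convex. The forms $\mathcal C_k$ require only Taylor coefficients through degree $L\le\lceil\log n\rceil$, so for bounded $K$ they take polynomially many arithmetic operations. If $K$ is unknown, count the eigenvalues of $\hat\Sigma_X$ above $\sqrt p$. By (C.1), this count equals $K$ with probability tending to one.

### 3.2 Inference

To infer $u^T\Theta v$, put $\hat w=\hat F\hat P_Av$ and
$$\hat\Xi_m=(P_{\hat B}^\perp u)_m\hat B^+\hat w+(P_{\hat B}^\perp\hat w)_m\hat B^+u.$$
Let $\hat\sigma^2$ be the sample variance, on the last fold, of
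$$\hat\psi=(u^T\hat R)\,v^T\hat\Sigma_X^{-1}X-\sum_{m=1}^M(\hat R_m-\hat B_mQ_1\hat R)(Q_{g(m)}\hat R)^T\hat\Omega_{g(m)}^{-1}\hat\Xi_m. \tag{13}$$
The second term accounts for the estimation of $P_B$, which can matter when $M$ is bounded.

**Algorithm 1 (C-HIVE).**

1. Compute $\hat P_A$, $(\hat F^0,\hat B^0)$ and the bases.
2. If $p^2\log M>c_0n$, or if $\hat B^0_S$ has a singular value below $\sigma_0$ for some basis $S$, set $(\hat F,\hat B)=(\hat F^0,\hat B^0)$ and go to step 5.
3. Starting from the pilot, update on $D_1,\dots,D_{t^*-1}$ in turn. After each update, project every row onto its ball in $\mathcal T$, in the norm defining that ball.
4. Update on $D_{t^*}$ without projecting, to obtain $(\hat F,\hat B)$. If $\|\hat F-\hat F^0\|_F^2>M/p$, revert to the pilot.
5. Return $\hat\Theta=\hat F-P_{\hat B}\hat F\hat P_A$.
6. If the final update was kept, also return the interval $u^T\hat\Theta v\pm q_{1-\alpha/2}\hat\sigma/\sqrt{N_{t^*}}$, where $q_{1-\alpha/2}$ is the standard normal quantile.

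## 4 Statistical Guarantees

Throughout, $n,p\to\infty$, $p=o(n)$, $(\log M)^3\le n$, and $M\ge M_0$ for a sufficiently large constant $M_0$. The upper bounds hold along every sequence of models satisfying the following assumptions with fixed constants, and hence uniformly.

**Assumption 1** (Identifiability). $P_B\Theta=0$.

**Assumption 2** (Tails). $Z$ and $W$ have bounded sub-Gaussian norms, and $\max_j|X_j|\le C_0$ almost surely.

**Assumption 3** (GLM). The cumulant function $b$ is finite on $\mathbb R$ with $b''>0$, and $\max_m|\eta_m|$ is almost surely bounded by a constant.

**Assumption 4** (Factor model). The eigenvalues of $A^TA/p$, $B^TB/M$ and $\Sigma_Z$ are bounded above and away from zero, and $\max_m\|B_m\|$ is bounded.

These follow Assumptions 1–4 of Lee and Ning (2025) and cover linear, logistic and Poisson regression. Appendix A explains the wording of Assumption 3 and shows that $K$ is necessarily bounded.

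We first bound the bias of the corrected response.

**Theorem 1.** *Let Assumptions 2–4 hold, and let $(\bar F,\bar B)$ and the groups be nonrandom. Suppose that $\max_j\|\bar B_j\|\le2C_B$, that $\bar B_S$ has smallest singular value at least $\sigma_0/2$ for every basis $S$, and that*
$$d_j:=\|\bar F_j-F_j\|_X+p^{-1/2}\|\bar B_j-B_j\|\le6c_1p^{-1/2}\quad\text{for all }j.$$
*Put $\bar d_m=d_m+\sum_{l=0}^L2^{-l}|S_l|^{-1}\sum_{j\in S_l}d_j$ and $e_m=\mathbb E(\tilde Y_m\mid X,Z)-\eta_m$. Then $\|\tilde Y_m\|_{L^8}\le C$ and, for a constant $C_*$,*
$$\|e_m\|_{L^2}\le C\Big(\bar d_m^2+\frac{\bar d_m}p+\beta\Big),\qquad \beta=\Big(\frac{C_*L}{M+p}\Big)^{(L+1)/2}. \tag{14}$$
*Moreover, $\beta\le Cp^{-3/2}$ and $\beta\le n^{-1}\vee(2+p/M)^{-c_2M/2}$.*

At the true parameters the bias is thus $O(\beta)$ rather than $O(1/p)$. An error in the input is multiplied by $O(p^{-1/2})$, so the updates contract. The next theorem records the resulting rates.

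**Theorem 2.** *Under Assumptions 1–4, if $p^2\log M\le c_0n$ and $p^2=o(n)$, then*
$$\frac1{\sqrt M}\|\hat F-F\|_F+\frac1{\sqrt p}\|P_{\hat B}-P_B\|=O_p\Big(\sqrt{\frac pn}+\beta\Big).$$

For larger $p$, the pilot and (8) already suffice. Combining the two regimes gives our main result.

**Theorem 3.** *Under Assumptions 1–4, there is a constant $c>0$ such that*
$$\frac1{\sqrt M}\|\hat\Theta-\Theta\|_F=O_p\left(\sqrt{\frac pn}+\Big(2+\frac pM\Big)^{-cM}\right).$$

**Remark 2.** Take $p\asymp n^{1/5}$. The bound (3) is at best $n^{-1/5}$, and reaching it requires $M\gtrsim n^{3/5}$. Theorem 3 gives $n^{-2/5}$ with bounded $M$. It also covers $\sqrt n\lesssim p\ll n$, where it does not rely on consistent estimation of $P_B$.

The next theorem shows that the first term cannot be improved.

**Theorem 4.** *Fix $K$ and $b$, and let $\mathcal P$ be the class of models satisfying Assumptions 1–4 with sufficiently loose constants. If $p\log(nM)\le n$, $p\wedge M\ge4K$ and $n$ is large, then*
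$$\inf_{\tilde\Theta}\sup_{\mathcal P}\ \mathbb P\Big(\frac1{\sqrt M}\|\tilde\Theta-\Theta\|_F\ge c\sqrt{\frac pn}\Big)\ge\frac1{10}.$$
*This remains true if $\tilde\Theta$ may use $A$, $B$ and $Z^{(1)},\dots,Z^{(n)}$.*

Finally, we establish coverage for the true parameter.

**Theorem 5.** *Let Assumptions 1–4 hold, together with $p^2\log M\le c_0n$ and (5) with $C=2/c_2$. Let $u,v$ be unit vectors with $v^T\Sigma_Xv=O(1)$ and $\|u\|_1\kappa_n\to0$, where $\kappa_n=p/\sqrt n+1/\sqrt p$. Then*
$$\frac{\sqrt{N_{t^*}}\ u^T(\hat\Theta-\Theta)v}{\hat\sigma}\to_d N(0,1),\qquad \hat\sigma=O_p(\|u\|_1).$$

When $p=o(\sqrt n)$, the conditions on $u$ and $v$ hold for every entry $\Theta_{mj}$. The condition $v^T\Sigma_Xv=O(1)$ is also implicit in the inference theorem of Lee and Ning (2025); see Appendix A.

## 5 Discussion

The $1/p$ bias can be removed without sparsity and without a parametric model for $Z$ or $W$. Under (5) and $p\log(nM)\le n$, the hidden variables have no effect on the minimax rate.

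Several questions remain open. We have not shown that the exponentially small term in (4) is necessary when (5) fails. Our intervals require $p=o(\sqrt n)$, and we make no efficiency claim for them. The study is theoretical: the constants, including $M_0$, are conservative, and their practical choice needs separate work.

## References

Bing, X., Ning, Y. and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. *Ann. Statist.* 50, 640–672.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21(232).

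Du, J.-H., Wasserman, L. and Roeder, K. (2025). Simultaneous inference for generalized linear models with unmeasured confounders. *J. Amer. Statist. Assoc.* 120, 1945–1959.

Evdokimov, K. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.* 26, 1–22.

Hägglund, G. (1982). Factor analysis by instrumental variables methods. *Psychometrika* 47, 209–222.

Lee, I. and Ning, Y. (2025). G-HIVE: Parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196.

Leek, J. T. and Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. *PLoS Genet.* 3, e161.

McKennan, C. and Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. *Biometrika* 106, 823–840.

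Ouyang, J., Cui, C., Tan, K. M. and Xu, G. (2026a). Statistical inference for covariate-adjusted and interpretable generalized latent factor model with application to testing fairness. *Ann. Appl. Stat.* 20, 764–788.

Ouyang, J., Cui, C., Chen, Y., Tan, K. M. and Xu, G. (2026b). Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305.

Ouyang, J., Cui, C. and Tang, W. (2026c). Multi-source mixed-type data integration via covariate-adjusted generalized factor models. arXiv:2612.32183.

Ouyang, J., Tan, K. M. and Xu, G. (2023). High-dimensional inference for generalized linear models with hidden confounding. *J. Mach. Learn. Res.* 24.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

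Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y. and Shah, R. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 315–323.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *Ann. Statist.* 50, 53–80.

# Appendix

## A Remarks on the Assumptions

Assumption 4 gives $cKM\le\|B\|_F^2\le CM$. Hence $K$ is bounded, both here and in Lee and Ning (2025).

Their Assumption 3 requires $b''\ge C_1$ and $|b'|\le C_3$. These inequalities can hold together only on an interval of length at most $2C_3/C_1$. We read them as holding on an interval containing the centered variables $\eta_m$, which are then bounded. We state this explicitly, and we restrict attention to families with $b$ finite on $\mathbb R$. The errors $Y_m-\mu(\eta_m)$ are then conditionally sub-exponential with bounded norm.

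The Berry–Esseen bound in their Theorem 5 is at least of order $p^{3/2}/\sqrt n+\|F^*v\|\sqrt{n/(pM)}$, where $F^*$ is their pseudo-true parameter. Their Theorem 1 gives
$$\|F^*v\|\ge\|B\Gamma v\|-C\sqrt M/p\ge\sqrt M\,(c\|A^Tv\|-C)/p.$$
So the bound can vanish only if $\|A^Tv\|=O(1)$, that is, $v^T\Sigma_Xv=O(1)$.

## B Collection of Proofs

Constants are chosen in the following order.

1. The constant $C_B\ge1$ comes from the proof of Lemma 3 and depends only on Assumption 4.
2. Take $C_R$ to be an almost sure bound on $|\eta_m|$, $|F_mX|$ and $(1+\sqrt K\max_j\|B_j\|/\sigma_0)\|U\|$.
3. The proof of Theorem 1 fixes $c_1\le\min\{1/4,\sigma_0/(2\sqrt K)\}$, then $s$, then $c_2$.
4. Finally take $c_0$ small and $M_0$ large. In particular, $2\le L\le J/s$ and $8L\le M$.

The *Gram event* of a fold is $\{\|\mathbb E_N\tilde X\tilde X^T-I\|\le1/2\}$. We often use Bessel's inequality $\|\mathbb E\tilde Xf\|\le\|f\|_{L^2}$. The standard inequalities (C.1)–(C.4) are stated in Appendix C.

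**Lemma 1.** *We have $\|\tilde X\|_{\psi_2}\le C$ and $\|U\|_{\psi_2}\le Cp^{-1/2}$, and the eigenvalues of $\Sigma_U$ are of order $1/p$. Almost surely, $\|\tilde X\|\le C_0\sqrt p$, $\|U\|\le C$ and $|F_mX|\le C$. Also $\|F_m\|\le\|F_m\|_X\le C$ and $\|P_Aa\|\le Cp^{-1/2}\|a\|_X$ for all $a$.*

*Proof.* The first claims follow as in Lemma 1 of Lee and Ning (2025). They use $U=\Sigma_U(\Sigma_Z^{-1}Z-A^TW)$, $\Sigma_X\succeq I$ and $\|\Sigma_X^{-1/2}A\Sigma_Z^{1/2}\|\le1$.

Next, $\|\tilde X\|\le\|X\|\le C_0\sqrt p$. Since $AZ=\mathbb E(X\mid Z)$, we have $\|AZ\|\le C_0\sqrt p$, and so $\|Z\|\le C$. Also $\|\Gamma X\|\le C$. This bounds $U$, and hence $F_mX=\eta_m-B_mU$. The last claim follows from $\Sigma_X\succeq cpP_A$. ∎

**Lemma 2.** *On the Gram event of $D_a$, $\|\hat P_Aa\|\le Cp^{-1/2}\|a\|_X$ for all $a$. For nonrandom $v$,*
$$\|\hat P_A-P_A\|=O_p(n^{-1/2}),\qquad \|(\hat P_A-P_A)v\|=O_p(\|v\|_X/\sqrt{np}).$$
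*Consequently,*
$$\frac{\|\hat\Theta-\Theta\|_F}{\sqrt M}\le\frac{2\|\hat F-F\|_F}{\sqrt M}+\frac C{\sqrt p}\|P_{\hat B}-P_B\|+O_p(n^{-1/2}). \tag{B.1}$$

*Proof.* On the Gram event, $\lambda_K(\hat\Sigma_X)\ge cp$, so $cp\hat P_A\preceq\hat\Sigma_X\preceq2\Sigma_X$. This proves the first claim.

Because $\Sigma_XP_A^\perp=P_A^\perp$,
$$(\hat\Sigma_X-I)\hat P_AP_A^\perp=\hat P_A(\hat\Sigma_X-\Sigma_X)P_A^\perp.$$
Hence $\|\hat P_AP_A^\perp a\|\le Cp^{-1}\|(\hat\Sigma_X-\Sigma_X)P_A^\perp a\|$. By (C.1), $\|(\hat\Sigma_X-\Sigma_X)P_A^\perp\|=O_p(p/\sqrt n)$. The two projections have equal rank, so $\|\hat P_A-P_A\|=\|\hat P_AP_A^\perp\|=O_p(n^{-1/2})$.

For fixed $v$,
$$\mathbb E\|(\hat\Sigma_X-\Sigma_X)P_A^\perp v\|^2\le \frac Cn\,\mathbb E\{\|X\|^2(X^TP_A^\perp v)^2\}\le \frac{Cp\|v\|^2}n.$$
Combine this with $\hat P_A-P_A=\hat P_AP_A^\perp-\hat P_A^\perp P_A$ and $\|P_Av\|\le Cp^{-1/2}\|v\|_X$ to obtain the second rate.

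Finally, (8) gives
$$\hat\Theta-\Theta=(\hat F-F)-P_{\hat B}(\hat F-F)\hat P_A-P_{\hat B}F(\hat P_A-P_A)-(P_{\hat B}-P_B)FP_A.$$
Lemma 1 gives $\|F\|_F\le C\sqrt M$ and $\|FP_A\|_F\le C\sqrt{M/p}$, which proves (B.1). ∎

**Lemma 3.** *(a) The pilot satisfies*
$$\frac{\|\hat F^0-F\|_F}{\sqrt M}+\frac{\|P_{\hat B^0}-P_B\|}{\sqrt p}=O_p\Big(\sqrt{\frac pn}+\frac1p+\frac1{M\sqrt p}\Big).$$

*(b) Under the conditions of Theorem 2, there is an event $\mathcal G$, determined by $D_a\cup D_b$ and with probability tending to one, on which the following hold:*

- *both Gram events occur, and $\max_m\|\hat B_m^0\|\le C_B$;*
- *$\hat B_S^0$ has smallest singular value at least $\sigma_0$ for every basis $S$;*
- *$H=Q_1B$ satisfies $\|H\|+\|H^{-1}\|\le C$ and $(F,BH^{-1})\in\mathcal T$.*

*Proof.* Let $R_m^0$ be the pilot working response minus $F_mX$. Given $D_a$, it is sub-exponential with bounded norm. Define
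$$\xi_m=\|(\mathbb E_N-\mathbb E)\tilde X\{Y_m-\mu(F_mX)\}\|\quad\text{on }D_a,$$
$$\xi_m'=\|(\mathbb E_N-\mathbb E)\tilde XR_m^0\|,\qquad \xi_{mj}''=|(\mathbb E_N-\mathbb E)R_m^0R_j^0|\quad\text{on }D_b.$$
By (C.2), for $2\le q\le3n^{1/3}$,
$$\|\xi_m\|_{L^q}+\|\xi_m'\|_{L^q}+\sqrt p\,\|\xi_{mj}''\|_{L^q}\le C\sqrt{pq/n}. \tag{B.2}$$

Work on the Gram events. Since $F_m$ is feasible, strong concavity and Bessel's inequality give
$$\|\check F_m-F_m\|_X\le C\|\mathbb E_N\tilde X\{Y_m-\mu(F_mX)\}\|\le C(p^{-1/2}+\xi_m).$$
Truncation moves $\check F_mX$ no farther from $\eta_m$. By Taylor's theorem, $\mathbb E(R_m^0\mid X,Z)-B_mU$ therefore has $L^2$ norm $\epsilon_m^0\le C(p^{-1}+\xi_m^2)$. Using (6) and conditional independence, for $m\ne j$,
$$d_m^0:=\|\hat F_m^0-F_m\|_X\le C(\epsilon_m^0+\xi_m'),$$
$$|\hat\Sigma^0_{mj}-\Sigma_{mj}|\le\xi_{mj}''+C\{p^{-1/2}(\epsilon_m^0+\epsilon_j^0)+\epsilon_m^0\epsilon_j^0+d_m^0d_j^0\}. \tag{B.3}$$
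The diagonal errors are at most $C/p$, and $\lambda_K(\Sigma)\ge cM/p$.

(a) Taking $q=4$ gives the bound for $\hat F^0$. If $p\ge\sqrt n$, use $\|P_{\hat B^0}-P_B\|\le1$. Otherwise, bound the off-diagonal part of $\hat\Sigma^0-\Sigma$ in Frobenius norm to get
$$\|\hat\Sigma^0-\Sigma\|=O_p(Mn^{-1/2}+Mp^{-3/2}+p^{-1}),$$
and apply (C.3).

(b) Take $q=2\log M+\min(c_0n/p^2,n^{1/3})$, so that $p^2q/n\le3c_0$. By Markov's inequality, every variable in (B.2) is at most $e$ times its $L^q$ norm, except with probability $2M^2e^{-q}\to0$. Intersect this event with the Gram events to define $\mathcal G$.

On $\mathcal G$, $d_m^0\le C(p^{-1}+\sqrt{c_0/p})$, so $F$ satisfies the constraints of $\mathcal T$. By (B.3), each row of $\hat\Sigma^0-\Sigma$ has norm at most $\omega\sqrt M/p$, where
$$\omega=C(\sqrt{c_0}+p^{-1/2}+M^{-1/2}).$$
We can make $\omega$ smaller than any given constant.

Let $D$ be the diagonal matrix of the leading $K$ eigenvalues of $\hat\Sigma^0$. Weyl's inequality gives $D\succeq(cM/p)I$. Then
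$$\hat B^0=\hat\Sigma^0\hat B^0D^{-1}=BH_0+E,\qquad H_0=\Sigma_UB^T\hat B^0D^{-1},$$
with $\|H_0\|\le C$ and $\max_m\|E_m\|\le C\omega$. These two constants depend only on Assumption 4, and they determine $C_B$.

The bases use at most $9JK\le M/(2C_B^2)$ rows. Since $(\hat B^0)^T\hat B^0=MI$, the unused rows always have Gram matrix at least $(M/2)I$. Each greedy choice is therefore at distance at least $2^{-1/2}$ from the current span. Thus $|\det\hat B_S^0|\ge2^{-K/2}$, while $\|\hat B_S^0\|\le\sqrt KC_B$. This gives the bound $\sigma_0$.

Finally, $HH_0=I-Q_1E$ with $\|Q_1E\|\le C\omega$. Hence $H$ is invertible and $BH^{-1}=(\hat B^0-E)(I-Q_1E)^{-1}$. The rows of this matrix are within $C\omega\le c_1$ of those of $\hat B^0$. The smallest singular value of $B$ is at least $c\sqrt M$, so $\|H^{-1}\|\le C$. Also $\|H\|\le\sqrt K\max_j\|B_j\|/\sigma_0$. ∎

On $\mathcal G$, we replace $(B,U)$ by $(BH^{-1},HU)$ from now on. This leaves $\eta,F,\Sigma$ and $P_B$ unchanged, and it preserves (6) and Lemma 1. After the replacement, $(F,B)\in\mathcal T$, $\|U\|\le C_R$, $Q_1B=I$ and $\|Q_gB-I\|\le1/2$.

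### B.1 Proof of Theorem 1

We use only the bounds on $X$ and $U$ in Lemma 1, the representation $\eta=FX+BU$, and $|\eta_j|\le2C_R$. The proof therefore also applies after the replacement above and after a small change of $F$. Constants $C$ in this proof do not depend on $c_1,c_2,s$ or $L$.

Let $\gamma_j=\eta_j-\bar F_jX-\bar B_jU$. Lemma 1 gives $\|\gamma_j\|_{\psi_2}\le Cd_j$ and $|\gamma_j|\le C\sqrt p\,d_j\le Cc_1$. Let $\gamma_{(l)}$ be the average of $|\gamma_j|$ over $S_l$, and put
$$\bar\gamma=|\gamma_m|+\sum_{l=0}^L2^{-l}\gamma_{(l)}.$$
Then $\|\bar\gamma\|_{\psi_2}\le C\bar d_m$ and $\bar\gamma\le Cc_1$. All real arguments of $\mu$ below lie in a fixed compact interval. For $l\ge1$, the columns of $\bar B_{S_l}^+$ have norm at most $C/s$.

*Step 1: the center.* The objective in (9) is strongly concave with modulus $c(M+p)$, and $U$ is feasible. So $V=U-\hat U$ is bounded by the gradient at $U$ divided by this modulus. This gives
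$$\|V\|\le C(\xi+\gamma_{(0)}),\qquad \xi=\frac{\big\|\sum_{j\in S_0}\bar B_j^T\{Y_j-\mu(\eta_j)\}\big\|+p\|U\|}{M+p}.$$
By (C.2) and Lemma 1,
$$\|\xi\|_{L^q}\le C\sqrt{q/(M+p)}\qquad(2\le q\le M). \tag{B.4}$$
We take $c_2$ small enough that $\|\xi\|_{L^{8L}}\le c_1$.

*Step 2: the coefficients.* Put $\chi(x)=\rho_m(x)-x-a_m\rho_m(x)^2$. Then
$$\Psi(x,x',x'')=\chi(x)+a_m\{\rho_m(x)-x'\}\{\rho_m(x)-x''\}. \tag{B.5}$$
We have $\chi(0)=0$. On bounded sets,
$$|\chi'(x)|\le Cx^2,\qquad |\rho_m(\bar B_mz)-\bar B_mg_l(z)|\le C\|z\|^2. \tag{B.6}$$
Thus $\varphi(z)=O(\|z\|^3)$. Each $\mathcal D_{l,i}$ lowers the order of vanishing by at most one, so the terms of order $k\le2$ vanish when (10) is iterated.

For a power series $f=\sum_\alpha f_\alpha z^\alpha$, let $\|f\|_\tau=\sum_\alpha|f_\alpha|\tau^{|\alpha|}$. This norm is submultiplicative. The Laplace transform $e^b$ is entire and positive on $\mathbb R$, so $\mu$ is holomorphic near every compact real interval. By Cauchy's estimates, the $k$th Taylor coefficient of $\rho_j$ is at most $C^k$ in absolute value.

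It follows that the entries of $\Lambda_l-I$ have norm at most $C\tau$ for small $\tau$. Fix $\tau$ so that this is at most $1/(2K)$. By the Neumann series, the norms in each row of $\Lambda_l^{-1}$ sum to at most 2. Also $\|\varphi\|_\tau\le C$. Since
$$\int_0^1\partial_jf(tz)\,dt=\sum_{\alpha\ne0}\frac{\alpha_j}{|\alpha|}f_\alpha z^{\alpha-\mathbf e_j},$$
we obtain $\sum_i\|\mathcal D_{l,i}f\|_\tau\le(2/\tau)\|f\|_\tau$. Writing $\varphi_{i_1\dots i_k}=\mathcal D_{k,i_k}\cdots\mathcal D_{1,i_1}\varphi$, we conclude that
$$\sum_{i_1,\dots,i_k}\|\varphi_{i_1\dots i_k}\|_\tau\le C^k,\qquad |\mathcal C_k[z_1,\dots,z_k]|\le C^k\prod_{l\le k}\|z_l\|. \tag{B.7}$$

For $\|z\|_\infty\le\tau$, applying (10) $L$ times leaves the remainder
$$\sum_{i_1,\dots,i_L}\{\varphi_{i_1\dots i_L}(z)-\varphi_{i_1\dots i_L}(0)\}\prod_{l\le L}g_{l,i_l}(z).$$
Using $|f(z)-f(0)|\le\|f\|_\tau\|z\|/\tau$ and $\|g_l(z)\|\le C\|z\|$, we get
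$$\Big|\varphi(z)-\sum_{k=3}^L\mathcal C_k[g_1(z),\dots,g_k(z)]\Big|\le(C\|z\|)^{L+1}. \tag{B.8}$$
For $\tau<\|z\|\le2C_R$, the left side is at most $C^{L+1}$ by (B.7). After enlarging $C$, (B.8) therefore holds for all $\|z\|\le2C_R$.

*Step 3: the bias.* Condition on $(X,Z,Y_{S_0})$. Then $r_m,T_1,\dots,T_L$ are independent, and $r_j$ has mean $\rho_j(\bar B_jV+\gamma_j)$ for $j\notin S_0$. The mean $\bar T_l$ of $T_l$ satisfies $\|\bar T_l-g_l(V)\|\le C\gamma_{(l)}$. Both $\|\bar T_l\|$ and $\|g_l(V)\|$ are at most $C(\xi+c_1)$. For $l\le3$, they are also at most $C(\xi+\bar\gamma)$.

The conditional mean of $\tilde Y_m-\eta_m$ is $I_1+I_2+I_3$, where
$$I_1=\Psi(\bar B_mV+\gamma_m,\bar B_m\bar T_1,\bar B_m\bar T_2)-\varphi(V),$$
$$I_2=\varphi(V)-\sum_{k=3}^L\mathcal C_k[g_1(V),\dots,g_k(V)],$$
$$I_3=\sum_{k=3}^L\big(\mathcal C_k[g_1(V),\dots,g_k(V)]-\mathcal C_k[\bar T_1,\dots,\bar T_k]\big).$$
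By (B.5) and (B.6), $|I_1|\le C\bar\gamma(\xi+\bar\gamma)^2+C\bar\gamma^2$. By (B.8), for small $c_1$,
$$|I_2|\le(C\xi)^{L+1}+(C\gamma_{(0)})^{L+1}\le(C\xi)^{L+1}+C\bar\gamma^2.$$
For $I_3$, replace the arguments one at a time. The replaced argument contributes at most $C\gamma_{(l)}\le C2^k\bar\gamma$, and at least two of the others have index at most 3. Hence
$$|I_3|\le\bar\gamma(\xi+\bar\gamma)^2\sum_{k=3}^LC^k(\xi+c_1)^{k-3}.$$
The sum has $L^8$ norm at most $\sum_kC^k(2c_1)^{k-3}\le C$ for small $c_1$. Hölder's inequality, Jensen's inequality and (B.4) now give (14).

*Step 4: moments.* Under the same conditioning, (C.2) bounds the $L^8$ norm of $T_l$ by $C(s^{-1/2}+\xi+c_1)$. Independence and (B.7) give, unconditionally,
$$\|\mathcal C_k[T_1,\dots,T_k]\|_{L^8}\le\{C(s^{-1/2}+2c_1)\}^k\le2^{-k}$$
for small $c_1$ and large $s$. The other terms of (11) have bounded $L^8$ norm by the same argument.

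Finally, take $c_2\le e^{-2}/C_*$. Then
$$\frac{C_*L}{M+p}\le\frac{e^{-2}}{1+p/M}\le\frac1{2+p/M}.$$
The two possible values of $L$ give $\beta\le n^{-1}\vee(2+p/M)^{-c_2M/2}$. Also $\beta\le p^{-3/2}(C_*L)^{3/2}e^{2-L}\le Cp^{-3/2}$. ∎

### B.2 Proof of Theorem 2

Condition on the pilot folds and assume $\mathcal G$. Every input in $\mathcal T$ satisfies the conditions of Theorem 1, with $d_j\le5c_1p^{-1/2}$.

Consider one update on a fold of size $N\ge p^2$, conditionally on its input. Put
$$R=\tilde Y-FX,\qquad h_m=\mathbb E_N\tilde XR_m,\qquad \tilde\Sigma=\mathbb E_N\tilde X\tilde X^T,\qquad \epsilon_m=\|e_m\|_{L^2}.$$
Then $\mathbb E(R_m\mid X,Z)=B_mU+e_m$. By Theorem 1, (6) and (C.2),
$$\epsilon_m\le C(p^{-1/2}\bar d_m+\beta)\le C/p,\qquad \|h_m\|_{L^4}\le\epsilon_m+C\sqrt{p/N}. \tag{B.9}$$
On the Gram event,
$$F_m'-F_m=h_m^T\tilde\Sigma^{-1}\Sigma_X^{-1/2},\qquad \hat\Sigma_{mj}=\mathbb E_NR_mR_j-h_m^T\tilde\Sigma^{-1}h_j. \tag{B.10}$$
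If $m$ and $j$ are in different groups, $R_m$ and $R_j$ are independent given $(X,Z)$. Therefore, with moments restricted to the Gram event,
$$\big\|\hat\Sigma_{mj}-\Sigma_{mj}-(\mathbb E_N-\mathbb E)R_mR_j\big\|_{L^2}\le C\Big(\frac{\epsilon_m+\epsilon_j}{\sqrt p}+\frac pN\Big). \tag{B.11}$$
The centered average has $L^2$ norm at most $CN^{-1/2}$, and $p/N\le N^{-1/2}$.

Put $\Omega_g=Q_1\Sigma Q_g^T=\Sigma_U(Q_gB)^T$, so that $\|\Omega_g^{-1}\|\le Cp$. Since $(\mathbf e_m^T-B_mQ_1)\Sigma=0$, whenever $\hat\Omega_{g(m)}$ is invertible,
$$B_m'-B_m=(\mathbf e_m^T-B_mQ_1)(\hat\Sigma-\Sigma)Q_{g(m)}^T\hat\Omega_{g(m)}^{-1}. \tag{B.12}$$
Let $\zeta_m$ be the sum of $|\hat\Sigma_{ij}-\Sigma_{ij}|$ over $i$ equal to $m$ or in the first basis of $G_1$, and $j$ in the first basis of $G_{g(m)}$. There are at most $K(K+1)$ terms, and (B.11) applies to each.

If $p\zeta_m$ is below a small constant, (B.12) gives $\|B_m'-B_m\|\le Cp\zeta_m$. Otherwise the projected row has error at most $2c_1\le Cp\zeta_m$. Projection onto a ball containing the truth does not increase the error in the norm of that ball. So on the Gram event, the projected update has
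$$d_m\le C(\|h_m\|+\sqrt p\,\zeta_m).$$
Off the Gram event we use $d_m\le Cp^{-1/2}$ and (C.1).

Let $\Delta_t$ be the maximum over $m$ of the $L^2$ norm of $d_m$ after update $t$, given the pilot. The weights in $\bar d_m$ are determined by the pilot and sum to at most 3. Hence (B.9) and (B.11) yield
$$\Delta_t\le C\big(p^{-1/2}\Delta_{t-1}+\beta+\sqrt{p/N_t}\big).$$
This also holds when $N_t<p^2$, since $\Delta_t\le Cp^{-1/2}$ always. For large $p$ the contraction factor is at most $1/e$, and so
$$\Delta_{t^*-1}\le e^{1-t^*}\Delta_0+C\beta+C\sqrt{\frac pn}\sum_{k\ge0}(k+2)e^{-k}\le C\Big(\sqrt{\frac pn}+\beta\Big). \tag{B.13}$$

In the last update, $p\|\hat\Omega_g-\Omega_g\|=O_p(p/\sqrt n+\sqrt p\,\beta)=o_p(1)$. With probability tending to one, the Gram event holds and $\|\hat\Omega_g^{-1}\|\le Cp$ for $g=2,3$. With moments restricted to that event, (B.9)–(B.13) give
$$\max_m\big(\|h_m\|_{L^2}+p^{-1/2}\|\hat B_m-B_m\|_{L^2}\big)\le C\big(\sqrt{p/n}+\beta\big). \tag{B.14}$$
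The right side is $o(p^{-1/2})$, and $\|\hat F^0-F\|_F^2\le2c_1^2M/p$. Thus step 4 reverts to the pilot with probability tending to zero. The theorem follows from (B.10), (B.14) and $\|P_{\hat B}-P_B\|\le C\|\hat B-B\|_F/\sqrt M$. ∎

### B.3 Proof of Theorem 3

By passing to subsequences, it suffices to apply (B.1) in three cases.

1. Suppose $p^2\log M>c_0n$. The algorithm uses the pilot. Here $p\gtrsim n^{1/3}$ and $pM\gtrsim\sqrt n$, so the bound in Lemma 3(a) is $O_p(\sqrt{p/n})$.
2. Suppose $p^2\log M\le c_0n$ and $p^2/n\to0$. Apply Theorem 2 and the bound on $\beta$ in Theorem 1.
3. Suppose $p^2/n$ is bounded away from zero, so that $p^{-1/2}\lesssim\sqrt{p/n}$. By construction, $\|\hat F-\hat F^0\|_F/\sqrt M\le p^{-1/2}$. Apply Lemma 3(a) and $\|P_{\hat B}-P_B\|\le1$. ∎

### B.4 Proof of Theorem 4

Let $p'=\lfloor p/2\rfloor$ and $M'=\lfloor M/2\rfloor$, and let $Z$ be uniform on $\{\pm1\}^K$. The rows of $A$ cycle through $\mathbf e_1^T,\dots,\mathbf e_K^T$ in equal consecutive pairs. The first $M'$ rows of $B$ are zero, and the others cycle through the same vectors. For $\omega\in\{\pm1\}^{M'\times p'}$, set
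$$\Theta_m=\theta\sum_{j\le p'}\omega_{mj}(\mathbf e_{2j-1}-\mathbf e_{2j})^T\quad(m\le M'),\qquad \Theta_m=0\quad(m>M'),$$
where $\theta^2=c/n$ and $c\le1/10$ is small. Then $\Theta A=0$, and Assumptions 1 and 4 hold.

*An auxiliary experiment.* Let $W$ be uniform on $\{\pm1\}^p$, and truncate the natural parameters to $[-1,1]$. Flipping one sign changes one natural parameter by at most $4\theta$. The Kullback–Leibler divergence between the resulting samples, including $Z$, is at most $Cn\theta^2\le1/2$.

By (C.4), for any estimator of $\omega$ there is a truth under which it makes at least $M'p'/4$ errors on average. It then makes at least $M'p'/8$ errors with probability at least $1/8$. Apply this to the signs closest to $\tilde\Theta$. Each error contributes at least $2\theta^2$ to $\|\tilde\Theta-\Theta\|_F^2$, which gives the claimed rate in the auxiliary experiment.

*Transfer to $\mathcal P$.* Let $E_\omega=\{w:\max_m|\Theta_mw|\le1\}$. By Hoeffding's inequality, its complement has probability
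$$\pi\le2Me^{-1/(2p\theta^2)}\le n^{-4}.$$
Let $\phi(w)$ list the $d\le p^2$ orthonormal functions $1$ and $w_jw_k$, $j<k$, with the constant first. The matrix $G=\mathbb E(\phi\phi^T1_{E_\omega})$ differs from $I$ by at most $\pi$ in each entry. Define
$$f=1_{E_\omega}\,\phi^TG^{-1}\mathbf e_1.$$
Then $\mathbb E f\phi=\mathbf e_1$, and the Neumann series gives $|f-1_{E_\omega}|\le2d\pi$.

So $f$ is an even probability density, bounded by 2 and supported on $E_\omega$. Under $f$, $W$ is centered and sub-Gaussian with covariance $I_p$, and no truncation occurs. The resulting model lies in $\mathcal P$. Its $n$-sample law is within $n(\pi+2d\pi)\le3/n$ of the auxiliary law in total variation. ∎

### B.5 Proof of Theorem 5

Work on $\mathcal G$ and the event used for (B.14), and use the notation of Section B.2 for the last update. Write $N=N_{t^*}$, $\vartheta=p/\sqrt n$ and $\delta=\hat B-B$. By (5), $\beta\le1/n$. Hence (14) and (B.13) give
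$$\max_m\mathbb E(\epsilon_m\mid\text{pilot})\le C\Big(\frac pn+\frac1{\sqrt{np}}\Big)=\frac{C\kappa_n}{\sqrt n}. \tag{B.15}$$
All sums over $m$ below have weights determined by the pilot. They are therefore controlled by Markov's inequality together with (B.11), (B.14) and (B.15). We write $\mathrm{Rem}$ for any term that is $O_p(\|u\|_1\kappa_n/\sqrt n)$.

*Step 1: linearization.* By (B.10), $\|\tilde\Sigma^{-1}-I\|=O_p(\sqrt{p/n})$ and (B.15),
$$u^T(\hat F-F)v=(\mathbb E_N-\mathbb E)\{(u^TR)\,v^T\Sigma_X^{-1}X\}+\mathrm{Rem}.$$
Let $w=FP_Av$. By Lemmas 1 and 2, uniformly in $m$,
$$|w_m|\le C/p,\qquad |\hat w_m-w_m|\le C\|h_m\|/p+O_p\{(np)^{-1/2}\}. \tag{B.16}$$

Write $u^TP_Bw=x^TG^{-1}y$, where $x=B^Tu$, $G=B^TB/M$ and $y=B^Tw/M$. Then $\|x\|\le C\|u\|_1$, $\|G^{-1}\|\le C$ and $\|y\|\le C/p$. Replacing $(B,w)$ by $(\hat B,\hat w)$ changes $x$, $G$ and $y$ by
$$\delta^Tu,\qquad \frac{B^T\delta+\delta^TB}M+O_p(\vartheta^2),\qquad \frac{\delta^Tw}M+O_p\{(np)^{-1/2}\}.$$
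These are of order $\|u\|_1\vartheta$, $\vartheta$ and $\vartheta/p$, respectively. Since $\vartheta^2/p=p/n$, a first-order expansion gives
$$u^TP_{\hat B}\hat w-u^TP_Bw=\sum_m\delta_m\Xi_m+\mathrm{Rem},\qquad \Xi_m=(P_B^\perp u)_mB^+w+(P_B^\perp w)_mB^+u.$$
Put $\nu_m=|u_m|+\|u\|_1/M$. Then $\|\Xi_m\|\le C\nu_m/p$ and $\sum_m\nu_m=2\|u\|_1$.

Insert (B.12), and use (B.11) and $\|\hat\Omega_g^{-1}-\Omega_g^{-1}\|=O_p(p\vartheta)$. We obtain
$$u^T(\hat\Theta-\Theta)v=(\mathbb E_N-\mathbb E)\psi+\mathrm{Rem}, \tag{B.17}$$
where
$$\psi=(u^TR)\,v^T\Sigma_X^{-1}X-\sum_m(R_m-B_mQ_1R)(Q_{g(m)}R)^T\Omega_{g(m)}^{-1}\Xi_m.$$
Given the earlier folds, $\psi$ is a fixed function of $(X,Y)$ with $\|\psi\|_{L^4}\le C\|u\|_1$. Let $\sigma^2$ be its conditional variance.

*Step 2: the variance is bounded below.* We use the Hammersley–Chapman–Robbins argument. Let $t=\sqrt{p/n}$ and $\lambda=v^T\Sigma_X^{-1}v\ge\|v\|_X^{-2}\ge c$. Define $\mathbb P'$ by keeping the law of $(X,Z)$ and adding $k_j=tu_jv^T\Sigma_X^{-1}X$ to each $\eta_j$.

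Given $(X,Z)$, the second moment of the likelihood ratio is
$$\exp\sum_j\{b(\eta_j+2k_j)-2b(\eta_j+k_j)+b(\eta_j)\}\le\exp\Big(C\sum_jk_j^2\Big).$$
Here $\sum_jk_j^2\le Cp^2/n\to0$ and $\mathbb E\sum_jk_j^2\le t^2$. Hence $\chi^2(\mathbb P',\mathbb P)\le Ct^2$.

The perturbation raises each $d_j$ by at most $t=o(p^{-1/2})$, so Theorem 1 applies under $\mathbb P'$. It gives
$$\mathbb E'(R_j\mid X,Z)=k_j+B_jU+e_j',$$
where $\epsilon_j'=\|e_j'\|_{L^2}$ again satisfies (B.15). By (6), the mean of the first term of $\psi$ changes by $t\lambda+\mathrm{Rem}$.

The second term of $\psi$ combines products $R_iR_j$ from different groups, with coefficients of total absolute value at most $C\|u\|_1$. By (6), the mean of each product changes by at most $C(t^2+\epsilon_i+\epsilon_j+\epsilon_i'+\epsilon_j')$. Therefore
$$t\{\lambda+o_p(1)\}=\mathbb E'\psi-\mathbb E\psi\le\sigma\sqrt{\chi^2(\mathbb P',\mathbb P)}\le C\sigma t.$$
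So $\sigma\ge c$ with probability tending to one.

*Step 3: normality.* We have
$$\frac{\|u\|_1^3}{\sqrt n}=\frac{\|u\|_1^2}p\cdot\|u\|_1\vartheta\to0.$$
The Berry–Esseen theorem, applied given the earlier folds, and (B.17) yield $\sqrt N\,u^T(\hat\Theta-\Theta)v/\sigma\to_dN(0,1)$.

*Step 4: variance estimation.* Put $z_m=\vartheta+\|\delta_m\|+\sqrt p\,\|h_m\|$. By (B.14), $\|z_m\|_{L^2}\le C\vartheta$. Since $\|\tilde X\|\le C_0\sqrt p$, uniformly over the fold,
$$|\hat R_m-R_m|\le Cz_m,\qquad |v^T(\hat\Sigma_X^{-1}-\Sigma_X^{-1})X|=O_p(\vartheta).$$
We can also write
$$\Xi_m=\Big(u_m-\frac{B_mG^{-1}x}M\Big)G^{-1}y+\frac{w_m-B_mG^{-1}y}M\,G^{-1}x.$$
The bounds of Step 1 and (B.16) then give, uniformly in $m$,
$$\|\hat\Omega_{g(m)}^{-1}\hat\Xi_m-\Omega_{g(m)}^{-1}\Xi_m\|\le O_p(1)\,\nu_mz_m.$$
Substituting these bounds into (13) and applying the Cauchy–Schwarz inequality,
$$\{\mathbb E_N(\hat\psi-\psi)^2\}^{1/2}\le O_p(1)\sum_m\nu_mz_m\{1+z_m+(\mathbb E_NR_m^4)^{1/4}\}=O_p(\|u\|_1\vartheta)=o_p(1).$$
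The sample variance of $\psi$ is $\sigma^2+O_p(\|u\|_1^2/\sqrt n)$. Thus $\hat\sigma/\sigma\to_p1$. Since $\sigma\le C\|u\|_1$, both claims follow. ∎

## C Other Useful Inequalities

**(C.1)** (Vershynin, 2018, Theorem 4.6.1.) Let $\tilde X\in\mathbb R^p$ be isotropic with bounded sub-Gaussian norm, and let $N\ge Cp$. Then $\|\mathbb E_N\tilde X\tilde X^T-I\|=O_p(\sqrt{p/N})$. This norm exceeds $1/2$ with probability at most $2e^{-cN}$.

**(C.2)** Let $\xi_1,\dots,\xi_N$ be independent and centered, and let $q\ge2$. The Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_i\xi_i\Big\|_{L^q}\le C_q\sqrt N\max_i\|\xi_i\|_{L^q}.$$
If $\|\xi_i\|_{L^r}\le Cr^a$ for all $r\ge1$, with $a\in\{1,2\}$, then
$$\Big\|\sum_i\xi_i\Big\|_{L^q}\le C'(\sqrt{qN}+q^a).$$
This is the integrated form of Bernstein's inequality and its extension by Götze et al. (2021). For vectors in $\mathbb R^p$, we apply these bounds to each coordinate and use Minkowski's inequality, at the cost of a factor $\sqrt p$.

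**(C.3)** (Davis–Kahan; Yu et al., 2015.) Let $\Sigma\succeq0$ have rank $K$, and let $\hat\Sigma$ be symmetric. The projections onto their leading $K$ eigenvectors differ in norm by at most $C\sqrt K\,\|\hat\Sigma-\Sigma\|/\lambda_K(\Sigma)$.

**(C.4)** (Assouad; Tsybakov, 2009, Theorem 2.12.) Consider laws indexed by $\{\pm1\}^d$. If laws differing in one sign have Kullback–Leibler divergence at most $1/2$, then every estimator of the index has maximal expected Hamming error at least $d/4$.
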